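# Gridless channel estimation in mmWave systems from O(K log N) shifts of a one-bit base matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Millimeter wave (mmWave) transmitters with low-resolution phase shifters can sound a channel with shifts of a single base matrix. The known guarantee for this technique, however, relies on sparsity on the discrete Fourier transform (DFT) grid, and physical paths do not lie on that grid. In this paper, we remove the grid. For every $N\times N$ array, we give an explicit one-bit base matrix for which $O(K\log N)$ random shifts suffice to estimate any fixed channel. The error is a constant multiple of the best $K$-path approximation error, plus a noise term of minimax order. The angles are arbitrary and need no separation. The estimator solves a logarithmic number of convex programs, and the number of measurements is order optimal for $K\le N^{2-\epsilon}$. We also show that perfect binary arrays, which are ideal on the grid, can need nearly $K^2$ measurements off the grid.

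## I. Introduction

A phased array with one radio frequency chain provides one projection of the channel in each training slot. Compressed sensing (CS) reduces the number of slots, provided that the hardware can realize the projections. Myers, Mezghani and Heath [1] proposed two-dimensional convolutional CS (2D-CCS), which uses random circulant shifts of a base matrix. Their Theorem 1 states that $\ell_1$ minimization estimates the beamspace channel $\mathbf X$ with error
$$
\|\mathbf X-\hat{\mathbf X}\|_F\le C_1\frac{Z_{\max}\|\mathbf X-(\mathbf X)_k\|_1}{\sqrt k\,Z_{\min}}+C_2\frac{N\sigma}{Z_{\min}}, \tag{1}
$$
with probability $1-\gamma$, from $M\ge Ck\max\{2\log^3(2k)\log N,\log\gamma^{-1}\}$ measurements. Here $(\mathbf X)_k$ is the best $k$-sparse approximation, and $Z_{\min},Z_{\max}$ are the extreme magnitudes in the spectrum of the base matrix. Perfect binary arrays have $Z_{\min}=Z_{\max}=1$, but exist only for special $N$.

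On the grid, 2D-CCS is a partial Fourier problem, for which better counts are known. Haviv and Regev [2] obtain $O(k\log^2k\log N)$. Burstein, Iosevich and Krause [3] recently obtained $O(k\log(2k)\log(2eN^2/k))$. For a fixed signal, Indyk and Kapralov [4] bound the error by the $\ell_2$ tail with $O(k\log N)$ structured samples, given a tail estimate and a bound on the dynamic range. The dimension-independent methods in [5], [6] use $O(k\log k\log N)$ samples. All these results concern sparsity of $\mathbf X$. A single path with both angles off the grid, however, makes every entry of $\mathbf X$ nonzero.

Gridless methods avoid this leakage under other restrictions. Atomic norm minimization assumes separated frequencies [7], and Hankel completion assumes incoherence [8]. Hankel nuclear norm minimization needs neither under scaled Gaussian projections [9], but phase shifters cannot realize those. For one-dimensional signals without separation, the efficient algorithms that began with [10] have reached $\tilde O(K^2)$ point samples; see [11, Sec. 1.1.2]. Ostrovskii [12] estimates such signals within logarithmic factors of the minimax risk when every entry is observed.

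We obtain the optimal count without a grid, separation or incoherence of the channel. Our contributions are the following.

- We prove a counterpart of (1) for arbitrary angles. It replaces the on-grid $\ell_1$ tail by the distance to the $K$-path channels, removes the factor $\log^3(2k)$, and has a noise term that decays with $M$.
- We identify the property of the base matrix that gives this guarantee, and construct a one-bit base matrix with this property for every $N$.
- We show that a flat spectrum, the design criterion in [1], is not sufficient off the grid.
- We also give a guarantee that holds for all channels simultaneously, at the cost of one factor $\log K$.

Our base matrix has a period less than $8N$, and the array applies an $N\times N$ window of it. The period in [1] is $N$. Both choices allow the fast Fourier transform (FFT). The results are analytical, and we have not optimized the constants.

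Section II describes the model and Section III states the guarantees. Section IV gives the estimator. Conclusions are in Section V and proofs in Section VI.

**Notation:** $\mathcal I_N=\{0,\dots,N-1\}$ and $\mathsf j=\sqrt{-1}$. Inner products are linear in the first argument. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. Unmarked logarithms are natural. The constants $C,C_0,C_1,C_2$ are absolute, and $C$ may change between lines.

## II. System and channel model

### A. System model

Let $\mathbf H\in\mathbb C^{N\times N}$, $N\ge2$, be the channel. A base matrix of period $T\ge N$ is a $T\times T$ matrix $\mathbf P$ with entries of magnitude $1/N$. For a shift $t\in\mathcal I_T^2$, the transmitter applies
$$\mathbf P_t(u)=\mathbf P((u-t)\bmod T),\qquad u\in\mathcal I_N^2 .$$
The receiver obtains
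$$y[m]=\langle\mathbf H,\mathbf P_{t[m]}\rangle+v[m],\qquad m=1,\dots,M.$$
The shifts are independent and uniform, so repetitions are allowed. The noise samples are independent $\mathcal N_c(0,\sigma^2)$, with $\sigma$ known. The measurements are samples of a circular correlation of $\mathbf P$ with the zero-padded channel.

Let $Z_{\min}$ and $Z_{\max}$ be the best constants such that, for all $\mathbf W$,
$$Z_{\min}^2\|\mathbf W\|_F^2\le N^2\,\mathbb E_t|\langle\mathbf W,\mathbf P_t\rangle|^2\le Z_{\max}^2\|\mathbf W\|_F^2 .$$
For $T=N$, these are the constants in (1). We assume that $Z_{\min}>0$.

### B. Channel model

A path is a matrix $\mathbf A_\omega(u)=e^{\mathsf j\omega\cdot u}$ with $\omega\in\mathbb R^2$. Let $\mathcal H_K$ be the closure of the set of sums $\sum_{k=1}^K\alpha_k\mathbf A_{\omega_k}$. We measure model mismatch by
$$
d_K(\mathbf H)=\min_{\mathbf W\in\mathcal H_K}\|\mathbf H-\mathbf W\|_F,\qquad
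\tau_K(\mathbf H)=\inf N\sum_{k>K}|\alpha_k| .
$$
The infimum is over all finite expansions $\mathbf H=\sum_k\alpha_k\mathbf A_{\omega_k}$. The beamspace $\mathbf X$, which is the unitary inverse 2D-DFT of $\mathbf H$, provides one such expansion. Hence
$$d_K(\mathbf H)\le\|\mathbf X-(\mathbf X)_K\|_F,\qquad \tau_K(\mathbf H)\le\|\mathbf X-(\mathbf X)_K\|_1. \tag{2}$$
Both $d_K$ and $\tau_K$ vanish on every sum of $K$ paths.

## III. Convolutional CS off the grid

### A. Transforming paths to low-rank matrices

The Hankel matrix of a $K$-path channel has low rank [8], but it repeats some entries of the channel far more often than others. We correct this with weights. For $u,u'\in\mathcal I_{\lceil N/2\rceil}^2$, define
$$\Gamma(\mathbf W)_{u,u'}=w(u)w(u')\mathbf W(u+u'),\qquad w(u)=\big((u_1+1)(u_2+1)\big)^{-1/4}.$$
Let $\mathbf W^{(1)},\dots,\mathbf W^{(4)}$ be $\mathbf W$ and its three reflections along the array axes. We use the block diagonal matrix
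$$\mathcal G\mathbf W=\frac1{2\pi}\bigoplus_{i=1}^4\Gamma(\mathbf W^{(i)}).$$

A *sub-array beam* is a matrix $|Q|^{-1/2}1_Q(u)e^{2\pi\mathsf j\,k\cdot u/N}$, where $k\in\mathcal I_N^2$ and $Q\subseteq\mathcal I_N^2$ is a product of two intervals. Let $\mathcal D$ be the set of these beams. Then $|\mathcal D|\le N^6$.

**Lemma 1.** *We have $\|\mathcal G\mathbf W\|_F\le\|\mathbf W\|_F$ for all $\mathbf W$, and $\operatorname{rank}\mathcal G\mathbf W\le4K$ for $\mathbf W\in\mathcal H_K$. There is a linear map $\mathcal B$ such that, with $c_0=1300$,*
$$\langle\mathcal G\mathbf W,\mathcal B\mathbf V\rangle=\langle\mathbf W,\mathbf V\rangle,\qquad \|\mathcal B\mathbf V\|_{\rm op}\le c_0\max_{\Phi\in\mathcal D}|\langle\mathbf V,\Phi\rangle| .$$

*Proof.* See Section VI-A. ∎

The lemma loses no logarithmic factor. The dyadic decomposition in its proof is modelled on Peller's description of trace class Hankel operators [13, Ch. 6].

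### B. Conditions on the base matrix for gridless recovery

Lemma 1 suggests that no sub-array of a training matrix should form a strong beam. We therefore define
$$\mu=N\max_{t}\max_{\Phi\in\mathcal D}|\langle\mathbf P_t,\Phi\rangle|,\qquad \kappa=\mu^2/Z_{\min}^2\ge1 .$$

**Theorem 1.** *Let $K\ge1$, $\gamma\in(0,1)$ and $M\ge C\kappa K\log(N/\gamma)$. For every fixed $\mathbf H\in\mathbb C^{N\times N}$, the estimator in Section IV satisfies*
$$
\|\mathbf H-\hat{\mathbf H}\|_F\le C_1\frac{Z_{\max}}{Z_{\min}}\,d_K(\mathbf H)+C_2\frac{N\sigma}{Z_{\min}}\sqrt{\frac{\kappa K\log(N/\gamma)}{M}} \tag{3}
$$
*with probability at least $1-\gamma$. The estimator solves $O(\log(N/\gamma))$ semidefinite programs of size polynomial in $N$ and $M$. It needs no knowledge of $d_K(\mathbf H)$ or $\|\mathbf H\|_F$.*

*Proof.* See Section VI-B. ∎

Theorem 1 concerns a channel that is fixed before the shifts are drawn. The proof of (1) covers all channels with one set of shifts, and so does the next result.

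**Theorem 2.** *Let $M\ge C\kappa K[\log(2\kappa K)\log N+\log\gamma^{-1}]$. With probability at least $1-\gamma$, the following holds for all $\mathbf H$ and all noise vectors of norm at most $\sqrt M\sigma$. Every minimizer $\hat{\mathbf H}$ of $\|\mathcal G\mathbf W\|_*$ subject to $\sum_m|y[m]-\langle\mathbf W,\mathbf P_{t[m]}\rangle|^2\le M\sigma^2$ satisfies*
$$\|\mathbf H-\hat{\mathbf H}\|_F\le \frac{2\tau_K(\mathbf H)}{\sqrt K}+\frac{40N\sigma}{Z_{\min}} .$$

*Proof.* See Section VI-C. ∎

### C. Rudin–Shapiro arrays as base matrices

The Rudin–Shapiro sequences [16] are defined by $\mathbf p_0=\mathbf q_0=(1)$ and the concatenations $\mathbf p_{i+1}=(\mathbf p_i,\mathbf q_i)$, $\mathbf q_{i+1}=(\mathbf p_i,-\mathbf q_i)$. We use their bounded partial sums [16] and their zero autocorrelation zone [17]. Golay sequences were used for on-grid convolutional CS in [18].

**Theorem 3.** *For $N\ge2$, let $j=\lceil\log_2N\rceil$. The one-bit matrix $\mathbf P=\mathbf p_{j+2}\mathbf p_{j+2}^{\mathsf T}/N$ has period $T<8N$, $Z_{\min}=Z_{\max}=1$ and $\mu\le100$.*

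*Proof.* See Section VI-D. ∎

With this matrix, $M\ge CK\log(N/\gamma)$ measurements give
$$\|\mathbf H-\hat{\mathbf H}\|_F\le C\,d_K(\mathbf H)+CN\sigma\sqrt{K\log(N/\gamma)/M}. \tag{4}$$
In particular, any fixed sum of $K$ paths is recovered exactly when $\sigma=0$. For $K=2k$, (4) implies (1) with the ideal constants $Z_{\min}=Z_{\max}=1$. This follows from (2) and $\|\mathbf X-(\mathbf X)_{2k}\|_F\le\|\mathbf X-(\mathbf X)_k\|_1/\sqrt k$.

Known on-grid lower bounds also apply, by (2). Nonadaptive linear schemes need $\Omega(K\log(N^2/K))$ measurements for such a guarantee [14]. The minimax mean squared error from $M$ unit-norm projections is $\Omega(N^2\sigma^2K\log(N^2/K)/M)$ [15]. For fixed $\gamma$ and $\epsilon>0$, and $K\le N^{2-\epsilon}$, the count and the noise term in (4) match these orders.

The factor $\kappa$ cannot be dropped from Theorem 1, even for perfect binary arrays.

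**Theorem 4.** *Let $N\ge2$ be a power of two and $K=1+\lceil3\sqrt N\log N\rceil$. There are a perfect binary array of period $N$ and a channel $\mathbf H\ne0$ with $d_K(\mathbf H)\le\|\mathbf H\|_F/N$, such that all $M$ noiseless measurements vanish with probability at least $1-M/N$.*

*Proof.* See Section VI-E. ∎

When the measurements vanish, no estimator can distinguish $\mathbf H$ from $-\mathbf H$. For large $N$ and $\gamma<1/4$, this array therefore needs $M\ge N/2=\Omega(K^2/\log^2N)$ to achieve (4).

## IV. A three-stage approach to channel estimation

### A. Normalized model

Identify channel matrices with vectors in $\mathbb C^{N^2}$, and let $\Sigma=N^2\,\mathbb E[\operatorname{vec}(\mathbf P_t)\operatorname{vec}(\mathbf P_t)^*]$. Set
$$x_\star=\Sigma^{1/2}\mathbf H,\quad a_i=N\Sigma^{-1/2}\mathbf P_{t[i]},\quad y_i=Ny[i],\quad \varsigma=N\sigma .$$
Then $y_i$ is $\langle x_\star,a_i\rangle$ plus independent centered noise of variance $\varsigma^2$. Put $r=4K$, $s=c_0^2\kappa r$, and
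$$\mathsf G=Z_{\min}\mathcal G\Sigma^{-1/2},\quad \mathsf B=Z_{\min}^{-1}\mathcal B\Sigma^{1/2},\quad \mathcal F=c_0\sqrt r\,Z_{\min}^{-1}\Sigma^{1/2}\mathcal D .$$
Write $\beta(\xi)=\max_{\phi\in\mathcal F}|\langle\xi,\phi\rangle|$, and let $(a,y)$ denote a generic sample. Lemma 1 gives, for all $h$ and $\xi$,
$$
\begin{gathered}
\mathbb E\,aa^*=\mathbf I,\qquad \beta(a)\le\sqrt s,\qquad s\ge1,\qquad |\mathcal F|\le N^6,\\
\|\mathsf Gh\|_F\le\|h\|,\qquad \langle\mathsf Gh,\mathsf B\xi\rangle=\langle h,\xi\rangle,\qquad \sqrt r\,\|\mathsf B\xi\|_{\rm op}\le\beta(\xi).
\end{gathered} \tag{5}
$$

### B. The estimator

With $C_0\ge1$ from Lemma 2, set
$$\delta=10^{-4},\quad D=80/\delta,\quad L=\lceil\log(64N^6/\gamma)\rceil,\quad b=2\lceil C_0s/\delta^2\rceil .$$
A *block* consists of $b$ samples. The stages use disjoint samples. Let $R(z)=\|\mathsf Gz\|_*/\sqrt r$ and $\operatorname{clip}_\tau(w)=w\min\{1,\tau/|w|\}$. For a set $I$ of samples, define the clipped gradient step
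$$g(z,I,\tau)=z+\frac1{|I|}\sum_{i\in I}\operatorname{clip}_\tau(y_i-\langle z,a_i\rangle)\,a_i .$$

**Stage 1.** From the first $m=20Lb$ samples, form the convex function
$$J(z)=R(z)+\max_{u\in\mathcal U}\operatorname{Re}\frac1m\sum_{i=1}^m\bar u_i\,(y_i-\langle z,a_i\rangle),$$
where $\mathcal U=\{u\in\mathbb C^m:\|u\|\le D\sqrt m,\ \|u\|_\infty\le D\sqrt s\}$. Let $z_0$ minimize $J$, and put $\Delta(z)=J(z)-J(z_0)$.

**Stage 2.** Reserve $60L$ blocks. Let $V(z)$ be $\Delta(z)$ plus the median, over these blocks, of the root mean square (RMS) of $y_i-\langle z,a_i\rangle$. Define $V'$ in the same way from another $60L$ blocks.

Initialize $z=z_0$, $\rho=V'(z_0)$ and $\ell=1$, and reserve $20L$ more blocks. While $\rho>0$ and at least $\ell$ of these blocks are unused, make the following attempt.

1. Let $I$ consist of $\ell$ unused blocks. Let $z^+$ be the Euclidean projection of $g(z,I,3\rho\sqrt s/\delta)$ onto $\{\Delta\le\frac\rho4\sqrt{\ell/L}\}$.
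2. If $V(z^+)\le\rho/2$, accept and set $(z,\rho,\ell)\leftarrow(z^+,\rho/2,1)$. Otherwise, reject and set $\ell\leftarrow\min\{2\ell,L\}$.

Call the final point $z_1$.

**Stage 3.** If $\varsigma=0$, set $\hat x=z_1$. Otherwise, let $I$ contain all samples not yet reserved or used. Put $\bar\rho=62D\varsigma$ and $\bar\theta=\sqrt{C_0sL/|I|}$, and solve
$$\hat x=\arg\min_{\|z-z_1\|\le\bar\rho}\ \tfrac12\|z-g(z_1,I,\bar\rho\sqrt s/\bar\theta)\|^2+2\bar\theta\bar\rho\,R(z).$$
The channel estimate is $\hat{\mathbf H}=\Sigma^{-1/2}\hat x$.

Stage 1 controls, once and for all, the part of the error outside the tangent space of the low-rank model. As a result, a step in Stage 2 needs only $O(s)$ samples while the error is large, instead of $O(sL)$. Stage 3 averages the noise. Clipping and medians of blocks are standard tools for heavy tails [23].

**Proposition 1.** *Assume (5) and $M\ge320Lb$. Fix $x_\star$ and any $x$ with $\operatorname{rank}\mathsf Gx\le r$. With probability at least $1-\gamma$,*
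$$\|\hat x-x_\star\|\le C\|x-x_\star\|+C\varsigma\sqrt{sL/M}.$$

*Proof.* See Section VI-B. ∎

The proposition also covers the on-grid setting of [1], with no condition on $\mu$. For $T=N$, take $x_\star$ to be the masked beamspace $\mathbf X\odot\mathbf Z$ of [1], so that $a$ is a DFT row with unimodular entries. Then (5) holds with $\mathsf G=\mathsf B=\operatorname{diag}$, $r=s=2k$ and $\beta=\sqrt r\|\cdot\|_\infty$. Choosing $x=(\mathbf X)_{2k}\odot\mathbf Z$ gives (1) for a fixed channel from $Ck\log(N/\gamma)$ measurements.

## V. Conclusions and future work

We have shown that one-bit convolutional training can estimate channels with arbitrary angles from an optimal number of measurements. It suffices that the base matrix be well conditioned on the full array and form no strong beam on any sub-array.

We do not know whether one-bit base matrices of period exactly $N$ can have bounded $\kappa$. Removing the factor $\log K$ in Theorem 2, and replacing the semidefinite programs with FFT-based iterations, are also left open.

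## VI. Proof of Theorems

### A. Proof of Lemma 1

By convexity, $\sum_{i=1}^{U-1}(i(U-i))^{-1/2}\le\int_0^U(t(U-t))^{-1/2}dt=\pi$. Applying this along both axes gives $\|\Gamma(\mathbf W)\|_F\le\pi\|\mathbf W\|_F$, which proves the norm bound. A reflection of a path is a multiple of a path, and $\Gamma$ maps a path to a rank-one matrix. This proves the rank bound, which is preserved under limits.

To construct $\mathcal B$, let $E_i=\{k:2^i\le k+1<2^{i+1}\}$ for $i\ge0$, $E_{-1}=\emptyset$, and $S_i=E_{\max(i-2,0)}$. If $k\in E_i$ and $k'\in S_i$, then
$$k-k'\in E_{i-1}\cup E_i,\qquad k'+1\le2^i,\qquad k-k'+1\le2^{i+1},\qquad |S_i|\ge2^{i-2}. \tag{6}$$
For $j=(j_1,j_2)$, let $E_j$ and $S_j$ be the corresponding product sets. For $f$ supported in $\mathcal I_{\lceil N/2\rceil}^2$, define $\Lambda(f)=\sum_j\Lambda_j(f)$, where
$$\Lambda_j(f)_{u,u'}=\frac{1_{S_j}(u)\,(f1_{E_j})(u+u')}{|S_j|\,w(u)w(u')},\qquad u,u'\in\mathcal I_{\lceil N/2\rceil}^2 .$$
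By (6), each entry of $f1_{E_j}$ occurs exactly $|S_j|$ times in $\Lambda_j(f)$. Therefore $\langle\Gamma(\mathbf W),\Lambda(f)\rangle=\langle\mathbf W,f\rangle$.

Partition the array into four corner rectangles with sides at most $\lceil N/2\rceil$. Let $f_i$ be the restriction of $\mathbf V$ to the $i$th rectangle, after the reflection that moves its corner to the origin. Then $\mathcal B\mathbf V=2\pi\bigoplus_i\Lambda(f_i)$ satisfies the inner product identity.

Let $\nu=\max_{\Phi\in\mathcal D}|\langle\mathbf V,\Phi\rangle|$. The matrix $[(f_i1_{E_j})(u+u')]$ is a submatrix of a cyclic Hankel matrix on $\mathbb Z_N^2$. Its operator norm is thus at most the largest magnitude in the unnormalized DFT of $f_i1_{E_j}$. This is at most $2^{(j_1+j_2)/2}\nu$, because $f_i1_{E_j}$ is a reflected restriction of $\mathbf V$ to a rectangle with at most $2^{j_1+j_2}$ points.

By (6), the row scaling, the column scaling and $1/|S_j|$ together contribute a factor of at most $2^{9/2}2^{-(j_1+j_2)/2}$. Hence $\|\Lambda_j(f_i)\|_{\rm op}\le2^{9/2}\nu$. If $j\ne j'$ agree modulo 3 in both coordinates, then $\Lambda_j$ and $\Lambda_{j'}$ occupy disjoint rows and disjoint columns. Summing over the nine residue classes gives $\|\mathcal B\mathbf V\|_{\rm op}\le2\pi\cdot9\cdot2^{9/2}\nu\le c_0\nu$. ∎

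### B. Proof of Proposition 1 and Theorem 1

Put $e=y-\langle x,a\rangle$ and $\eta^2=\mathbb E|e|^2=\|x_\star-x\|^2+\varsigma^2$.

Let $\mathbf U$ and $\mathbf V$ contain the left and right singular vectors of $\mathsf Gx$ with nonzero singular values. Define $\Pi^\perp\mathbf Y=(\mathbf I-\mathbf U\mathbf U^*)\mathbf Y(\mathbf I-\mathbf V\mathbf V^*)$ and $\Pi\mathbf Y=\mathbf Y-\Pi^\perp\mathbf Y$. Then $\Pi\mathbf Y$ has rank at most $2r$, and $\|\Pi\mathbf Y\|_F\le\sqrt{2r}\|\mathbf Y\|_{\rm op}$. Set
$$[h]=\|\Pi^\perp\mathsf Gh\|_*/\sqrt r,\qquad \mathsf Q=\mathsf G^*\Pi\mathsf B,\qquad v_0=\mathsf G^*(\mathbf U\mathbf V^*)/\sqrt r .$$
By (5), $\langle h,\xi-\mathsf Q\xi\rangle=\langle\Pi^\perp\mathsf Gh,\mathsf B\xi\rangle$. It follows that
$$\|\mathsf Q\xi\|\le2\beta(\xi),\qquad |\langle h,\xi-\mathsf Q\xi\rangle|\le[h]\,\beta(\xi). \tag{7}$$
The subgradient inequality for the nuclear norm gives
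$$R(x+h)\ge R(x)+\operatorname{Re}\langle h,v_0\rangle+[h],\qquad\|v_0\|\le1. \tag{8}$$

#### 1) Probabilistic tools

We use two standard inequalities.

- *Chernoff:* a sum of independent $[0,1]$ variables with total mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$.
- *Yurinskii* [24]: let $Y_i$ be independent centered vectors and $\|\cdot\|'$ a seminorm, with $\|Y_i\|'\le B$ and $\sum\mathbb E\|Y_i\|'^2\le A$. Then $\|\sum Y_i\|'\le\mathbb E\|\sum Y_i\|'+C(\sqrt{At}+Bt)$ with probability at least $1-e^{-t}$.

**Lemma 2.** *Let $(a_i,w_i)$, $i\in I$, be i.i.d., with $\beta(a_i)\le\sqrt s$, $\mathbb E|w_i|^2\le\rho^2$ and $|w_i|\le\rho\sqrt s/\theta$. Put $\xi=|I|^{-1}\sum w_ia_i-\mathbb E\,wa$. If $1\le\ell\le L$ and $|I|\ge C_0s\ell/\theta^2$, then with probability at least $1-e^{-4\ell}$,*
$$\|\mathsf Q\xi\|\le\theta\rho,\qquad\beta(\xi)\le\theta\rho\sqrt{L/\ell},\qquad\sum|w_i|^2\le2|I|\rho^2 .$$

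*Proof.* Independence and (7) give $\mathbb E\|\mathsf Q\xi\|\le2\rho\sqrt{s/|I|}$. Symmetrization and the subgaussian maximal inequality over $\mathcal F$ give $\mathbb E\beta(\xi)\le C\rho\sqrt{sL/|I|}$. Apply Yurinskii's inequality with $t=6\ell$ to both seminorms. The deviations are at most
$$C\rho\sqrt{s\ell/|I|}+C\rho s\ell/(\theta|I|)\le C\theta\rho/\sqrt{C_0}.$$
By Chernoff's inequality, the third claim fails with probability at most $e^{-C_0\ell/3}$. For large $C_0$, all three claims hold except with probability $3e^{-6\ell}\le e^{-4\ell}$. ∎

Since $|w-\operatorname{clip}_\tau w|\le|w|^2/\tau$, we also have
$$\beta\big(\mathbb E(w-\operatorname{clip}_{\rho\sqrt s/\theta}w)a\big)\le\theta\rho\quad\text{if }\mathbb E|w|^2\le\rho^2. \tag{9}$$
Suppose that $\|z-x\|+\eta\le\rho$. Then $w=y-\langle z,a\rangle$ satisfies $\mathbb E|w|^2\le\rho^2$ and $\mathbb E\,wa=x_\star-z$. For fresh samples $I$ as in Lemma 2, put $\zeta=g(z,I,\rho\sqrt s/\theta)-x_\star$. Lemma 2, (7) and (9) give, with probability at least $1-e^{-4\ell}$,
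$$\|\mathsf Q\zeta\|\le3\theta\rho,\qquad\beta(\zeta)\le2\theta\rho\sqrt{L/\ell}. \tag{10}$$

**Lemma 3.** *Consider at most $20L$ successive attempts. Each has a cost $\ell\ge1$ determined by the past, and fails with conditional probability at most $e^{-4\ell}$. The total cost $F$ of the failed attempts satisfies $\Pr(F\ge3L)\le e^{-2L}$.*

*Proof.* Each attempt multiplies $\mathbb Ee^F$ by at most $1+e^{-3}\le e^{1/20}$. Hence $\mathbb Ee^F\le e^L$, and Markov's inequality applies. ∎

#### 2) Stage 1

We show that, with probability at least $1-e^{-L}$,
$$J(x+h)\ge J(x)+\frac{[h]}2+\frac{\|h\|}{4N}-3D\eta\qquad\text{for all }h. \tag{11}$$
The argument adapts the golfing scheme of Gross [20] and of Candès and Plan [21].

Let $O$ be the set of Stage 1 samples with $|e_i|>\eta\sqrt s/\delta$. Each sample belongs to $O$ with probability $p\le\delta^2/s$. By Chernoff's inequality, except with probability $2e^{-6L}$,
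$$|O|\le2\delta^2m/s,\qquad\sum_{i\notin O}|e_i|^2\le2m\eta^2. \tag{12}$$
For $i\in O$, set $u_i=D\sqrt s\,e_i/|e_i|$. The vector $\xi_O=m^{-1}\sum_{i\in O}u_ia_i$ satisfies $\beta(\xi_O)\le2\delta^2D\le1/4$.

Condition on $O$ and on its samples, with $|O|$ as in (12). The other samples are i.i.d. under the law conditioned on $|e|\le\eta\sqrt s/\delta$. They contain $20L$ groups of size $b/2$.

Fix one of the $4N^2$ vectors $v$ equal to $\pm\frac12$ or $\pm\frac{\mathsf j}2$ times a coordinate vector. Put $q_0=v_0-\mathsf Q\xi_O-v$. We construct $q_1,\dots,q_L$ such that $\|q_j\|\le\rho_j=2\cdot4^{-j}$. This bound holds for $j=0$.

An attempt at level $j$ uses a set $I$ of $\ell_j=\lceil L2^{-j}\rceil$ fresh groups, and the weights
$$w_i=(1-p)\operatorname{clip}_{\rho_j\sqrt s/\delta}\langle q_j,a_i\rangle .$$
Under the conditional law, $\mathbb E|w|^2\le\rho_j^2$. Also, (9) and the Cauchy–Schwarz inequality give
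$$\beta(q_j-\mathbb E\,wa)\le\delta\rho_j+\sqrt{sp}\,\rho_j\le2\delta\rho_j .$$
Repeat the attempt until the conclusion of Lemma 2 holds with $\theta=\delta$. For the successful attempt, $\zeta_j=q_j-|I|^{-1}\sum_{i\in I}w_ia_i$ satisfies
$$\|\mathsf Q\zeta_j\|\le5\delta\rho_j\le\rho_{j+1},\qquad\beta(\zeta_j)\le3\delta\rho_j2^{j/2}.$$
Set $q_{j+1}=\mathsf Q\zeta_j$, and $u_i=mw_i/|I|$ for $i\in I$. At the end, set all unassigned $u_i$ to zero.

The successful attempts use at most $\sum_{j<L}\ell_j\le3L$ groups. By Lemma 3, the construction finishes except with probability $e^{-2L}$. A union bound over $v$ gives total failure probability at most $2e^{-6L}+4N^2e^{-2L}\le e^{-L}$.

At level $j$ we have $m/|I|\le40\cdot2^j$. Hence $\|u\|_\infty\le D\sqrt s$ and
$$\|u\|^2\le2\delta^2D^2m+320m\sum_j8^{-j}\le D^2m .$$
Thus $u\in\mathcal U$. Telescoping gives
$$\frac1m\sum_iu_ia_i=v_0-v-q_L+(\xi-\mathsf Q\xi),\qquad\xi=\xi_O-\sum_{j<L}\zeta_j,$$
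and $\beta(\xi)\le1/4+10\delta\le1/2$. Use this $u$ in the definition of $J$. By (7) and (8),
$$J(x+h)\ge R(x)+\operatorname{Re}\frac1m\sum_i\bar u_ie_i+\frac{[h]}2+\operatorname{Re}\langle h,v+q_L\rangle .$$

On $O$, each $u_i$ maximizes $\operatorname{Re}\bar u_ie_i$ subject to $|u_i|\le D\sqrt s$. Off $O$, replacing $u$ with another element of $\mathcal U$ changes the average by at most $2\sqrt2D\eta$, by (12). The first two terms on the right therefore sum to at least $J(x)-3D\eta$. Finally, choose $v$ with $\operatorname{Re}\langle h,v\rangle\ge\|h\|/(3N)$, and note that $\|q_L\|\le1/(12N)$. This proves (11).

From now on, fix Stage 1 samples for which (11) holds. Then
$$\Delta(x)\le3D\eta,\qquad[z-x]\le2\Delta(z)+6D\eta\ \text{ for all } z,\qquad\|z_0-x\|\le12DN\eta. \tag{13}$$

#### 3) The scores in Stage 2

Fix $z=x+h$, independently of the blocks that define the score. In one block, each of the following fails with probability at most $1/25$.

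- The RMS of $e_i$ is at most $5\eta$.
- The RMS of $\langle h,a_i\rangle$ is at most $5\|h\|$.
- If $[h]\le\|h\|$, the RMS of $\langle h,a_i\rangle$ is at least $\|h\|/2$.

The first two follow from Markov's inequality. For the third, (7) gives $|\langle h,a\rangle|^2\le9s\|h\|^2$, so Chebyshev's inequality bounds the failure probability by $16s/b$.

By Hoeffding's inequality, more than half of the $60L$ blocks have all three properties, except with probability $e^{-16L}$. In that case,
$$V(z)\le\Delta(z)+5\|z-x\|+5\eta,\qquad\|z-x\|\le2V(z)+6D\eta. \tag{14}$$
When $[h]>\|h\|$, the second inequality follows directly from (13).

The same argument gives (14) for $V'$ at $z_0$. Now fix all samples except those that define $V$. A run of Stage 2 is then determined by its accept and reject decisions, so at most $2^{20L}$ points can occur as $z^+$. By a union bound, (14) holds for all of them, except with probability $e^{-2L}$. On these events, every state of Stage 2 satisfies
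$$\|z-x\|\le2\rho+6D\eta. \tag{15}$$

#### 4) Progress in Stage 2

Put $\rho_*=12D\eta$. By (13) and (14), the initial $\rho$ is at most $6N\rho_*$. Thus at most $L$ acceptances bring $\rho$ to $\rho_*$ or below. If $\eta=0$, then $z_1=z_0=x$. We may therefore assume $\eta>0$.

Call an attempt *short* if $\rho\sqrt{\ell/L}<\rho_*$. Call it *failed* if $\|z-x\|+\eta\le3\rho$ but (10) does not hold with parameters $3\rho$ and $\delta$. Lemma 3 applies conditionally on both score samples. Except with probability $e^{-2L}$, the failed attempts use fewer than $3L$ blocks.

We claim that an attempt that is neither short nor failed is accepted. For such an attempt, $\rho\ge\rho_*$, so (15) gives $\|z-x\|+\eta\le3\rho$ and (10) holds. By (13), $x$ belongs to the set onto which we project, and $h=z^+-x$ satisfies $[h]\le\rho\sqrt{\ell/L}$. The projection inequality, (7) and (10) give
$$\|h\|^2\le\operatorname{Re}\langle h,x_\star-x+\zeta\rangle\le(\eta+9\delta\rho)\|h\|+6\delta\rho^2 .$$
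Hence $\|h\|\le\eta+0.026\rho$. By (14), $V(z^+)\le0.38\rho+10\eta\le\rho/2$, which proves the claim.

We now count the blocks used while $\rho>\rho_*$. When $2^j\rho_*<\rho\le2^{j+1}\rho_*$, the costs of the short attempts are distinct powers of two below $L4^{-j}$. Over all $j\ge0$, they sum to at most $8L/3$. The rejected attempts therefore use at most $17L/3$ blocks.

An accepted attempt uses one block, or at most twice as many as the rejected attempt before it. The total is thus at most $L+3\cdot17L/3=18L$. Consequently, the blocks cannot run out while $\rho>\rho_*$. By (15),
$$\|z_1-x\|\le30D\eta. \tag{16}$$

#### 5) Stage 3

If $\varsigma=0$ or $\eta>2\varsigma$, then $\eta\le2\|x-x_\star\|$ and $\|\hat x-z_1\|\le31D\eta$. The proposition follows from (16).

Otherwise, $\|z_1-x\|+\eta\le\bar\rho$, so $x$ is feasible. Put $\lambda=2\bar\theta\bar\rho$ and $h=\hat x-x$. By (10), the gradient step equals $x_\star+\zeta$ with $\beta(\zeta)\le\lambda$, except with probability $e^{-4L}$. We argue as in [22]. Optimality of $\hat x$, (7) and (8) give
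$$\operatorname{Re}\langle h,\hat x-x_\star\rangle\le\operatorname{Re}\langle h,\zeta\rangle+\lambda\big(R(x)-R(\hat x)\big)\le3\lambda\|h\|.$$
Twice the left side equals $\|h\|^2+\|\hat x-x_\star\|^2-\|x-x_\star\|^2$. Therefore
$$\|\hat x-x_\star\|^2\le\|x-x_\star\|^2+9\lambda^2 .$$
Stages 1 and 2 reserve $160Lb\le M/2$ samples, so $\lambda\le C\varsigma\sqrt{sL/M}$. The failure probabilities sum to at most $5e^{-L}\le\gamma$. This proves Proposition 1.

For Theorem 1, take $x=\Sigma^{1/2}\mathbf W$, where $\mathbf W\in\mathcal H_K$ attains $d_K(\mathbf H)$. Then $\|x-x_\star\|\le Z_{\max}d_K(\mathbf H)$ and $\|\hat{\mathbf H}-\mathbf H\|_F\le\|\hat x-x_\star\|/Z_{\min}$, which gives (3). The estimator solves at most $20L+2$ convex programs. The maximum over $\mathcal U$ is an infimal convolution of scaled $\ell_1$ and $\ell_2$ norms, so each is a semidefinite program of polynomial size. ∎

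### C. Proof of Theorem 2

The theorems in [3] are stated for orthogonal transforms, whereas $\mathcal F$ is redundant. We therefore prove the one-sided estimate that we need. The method is the entropic descent of [3].

**Lemma 4.** *Let $\mathcal C$ be the convex hull of $d\ge2$ functions $\phi_k$ with values in $[-1,1]$, and let $0<\varepsilon\le1/2$. Suppose that $M\ge C\varepsilon^{-1}[\log(1/\varepsilon)\log d+\log(2/\gamma)]$. With probability at least $1-\gamma$, every $f\in\mathcal C$ with $\mathbb Ef(a)^2\ge\varepsilon$ satisfies $\sum_{i\le M}f(a_i)^2\ge M\varepsilon/200$.*

*Proof.* Draw an independent sample $a'_1,\dots,a'_M$. For a fixed $f$ as in the statement, Chebyshev's inequality gives $\sum f(a_i')^2\ge M\varepsilon/2$ with probability at least $1/2$. It thus suffices to show that, with probability at least $1-\gamma/2$,
$$\sum f(a'_i)^2\le48\sum f(a_i)^2+M\varepsilon/4\qquad\text{for all }f\in\mathcal C. \tag{17}$$
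Fix the $2M$ points, and choose the primed member of each pair by a fair coin.

Write $f=\sum\pi_k\phi_k$, where $\pi$ is a probability vector. We approximate $f$ by $f_p=\sum p_k\phi_k$, starting with uniform $p$. In round $j=1,2,\dots$, put $t_j=2^{-j-2}$. While one of the $2M$ points $a$ has $|f(a)-f_p(a)|>t_j$, multiply each $p_k$ by $e^{\pm t_j\phi_k(a)}$ and renormalize. The sign is that of $f(a)-f_p(a)$.

By Hoeffding's lemma, each update decreases the relative entropy $\mathrm{KL}(\pi\|p)$ by at least $t_j^2/2$. If round $j$ has $n_j$ updates, then
$$\sum_j4^{-j}n_j\le32\log d. \tag{18}$$
After round $j$, let $S_j$ be the set of points with $|f_p|\ge3t_j$. It contains every point with $|f|\ge2^{-j}$, and only points with $|f|\ge2^{-j-1}$. On the $2M$ points, therefore,
$$f^2/4\le\sum_j4^{-j}1_{S_j}\le6f^2. \tag{19}$$

The set $S_j$ is determined by a record that lists, for each round $i\le j$, how often each of the $4M$ signed points was used. For $0<\theta\le1/2$, give this record the weight $W=2^{-j}\prod_{i\le j}(1-\theta)^{4M}\theta^{n_i}$. The weights of all records sum to one.

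If a fixed set has $A'$ primed and $A$ unprimed points, then $\mathbb Ee^{(A'-2A)/3}\le1$, since $e^{1/3}+e^{-2/3}\le2$. Hence, with probability at least $1-\gamma/2$, the set of every record satisfies
$$A'\le2A+3\log\frac2{\gamma W}\le2A+3\log\frac2\gamma+3\sum_{i\le j}\Big(1+8M\theta+n_i\log\frac1\theta\Big).$$
Multiply by $4^{1-j}$, sum over $j$, and use (18) and (19). This gives
$$\sum f(a_i')^2\le48\sum f(a_i)^2+C\big[\log(2/\gamma)+M\theta+\log d\,\log(1/\theta)\big].$$
Taking $\theta$ to be a small constant multiple of $\varepsilon$ proves (17). ∎

Suppose that $\|h\|=1$ and $R(h)\le4$. By (5), $|\langle h,\xi\rangle|\le4\beta(\xi)$ for all $\xi$. By duality, $h/4$ lies in the complex absolutely convex hull of $\mathcal F$.

Let $\mathcal C$ be the convex hull of the functions $\pm\operatorname{Re}\langle\phi,a\rangle/\sqrt s$ and $\pm\operatorname{Im}\langle\phi,a\rangle/\sqrt s$, for $\phi\in\mathcal F$. The real and imaginary parts of $\langle h,a\rangle/(8\sqrt s)$ belong to $\mathcal C$. One of them has second moment at least $\varepsilon=1/(128s)$. By Lemma 4, with probability at least $1-\gamma$,
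$$\|h\|^2\le\frac{400}M\sum_i|\langle h,a_i\rangle|^2\qquad\text{whenever }R(h)\le4\|h\|. \tag{20}$$

Take any finite path expansion of $\mathbf H$. Let $x$ be $\Sigma^{1/2}$ applied to the sum of its first $K$ terms. Lemma 1 gives $\|\mathcal G\mathbf A_\omega\|_*\le2N$, so
$$\vartheta:=R(x_\star-x)\le\frac{Z_{\min}N}{\sqrt K}\sum_{k>K}|\alpha_k| .$$
Put $h=\Sigma^{1/2}(\hat{\mathbf H}-\mathbf H)$. Minimality and (8) give
$$R(x)+\vartheta\ge R(x_\star+h)\ge R(x)-\|h\|+[h]-\vartheta .$$
Thus $R(h)\le\sqrt2\|h\|+[h]\le3\|h\|+2\vartheta$. Either $\|h\|\le2\vartheta$, or (20) applies and feasibility gives $\|h\|\le40N\sigma$. Divide by $Z_{\min}$ and take the infimum over expansions. ∎

### D. Proof of Theorem 3

The parallelogram law gives $|\hat{\mathbf p}_i(\omega)|^2+|\hat{\mathbf q}_i(\omega)|^2=2^{i+1}$ for all real $\omega$, where the hat denotes the discrete-time Fourier transform. Hence the aperiodic autocorrelations of $\mathbf p_i$ and $\mathbf q_i$ sum to zero at every nonzero lag.

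Consider the periodic autocorrelation of $\mathbf p_{j+2}=(\mathbf p_j,\mathbf q_j,\mathbf p_j,-\mathbf q_j)$ at a lag in $\{1,\dots,2^j-1\}$. The terms within the four blocks cancel by the preceding identity. The other terms come from the adjacent pairs $(\mathbf p_j,\mathbf q_j)$, $(\mathbf q_j,\mathbf p_j)$, $(\mathbf p_j,-\mathbf q_j)$ and $(-\mathbf q_j,\mathbf p_j)$, and they also cancel. Since $N\le2^j$, distinct entries of $\mathbf P_t$ are orthogonal as random variables. Therefore $\Sigma=\mathbf I$.

Every aligned block of length $2^i\le2^j$ in the periodic extension of $\mathbf p_{j+2}$ equals $\pm\mathbf p_i$ or $\pm\mathbf q_i$. An interval of length $n\le N$ is a disjoint union of such blocks, with at most two of each length. Its Fourier transform has magnitude at most
$$2\sum_{2^i\le n}2^{(i+1)/2}\le10\sqrt n .$$
Multiplying the bounds for the two axes gives $\mu\le100$. ∎

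### E. Proof of Theorem 4

We use a construction due to Dillon [19]. Put $\chi(t)=e^{2\pi\mathsf jt/N}$. Let $f:\mathbb Z_N\to\{\pm1\}$ satisfy $f(t+N/2)=-f(t)$, so that $f(t)=\sum_{d\text{ odd}}c_d\chi(dt)$.

Define $\iota(0)=0$ and $\iota(2^iu)=2^iu^{-1}\bmod N$ for odd $u$. This is a well-defined involution, and $\iota(dk)=d^{-1}\iota(k)$ for odd $d$. Set $\mathbf P(k,\ell)=f(\iota(k)\ell)/N$. Summing first over $\ell$ gives
$$\sum_{k,\ell}\mathbf P(k,\ell)\chi(-k'k-\ell'\ell)=\sum_{d\text{ odd}}c_d\,\chi(-k'd\,\iota(\ell'))=f(-k'\iota(\ell')).$$
The spectrum is unimodular, so $\mathbf P$ is perfect. Every row $k\ne0$ sums to zero, because $d\,\iota(k)\ne0$ for odd $d$.

Let $\mathbf H$ have ones in row $0$ and zeros elsewhere. Its noiseless measurement vanishes unless the row shift is zero. All $M$ measurements therefore vanish with probability at least $1-M/N$.

It remains to bound $d_K(\mathbf H)$. Let $\mathsf T$ be the Chebyshev polynomial of degree $K-1$, and put
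$$\mathbf W(k,\ell)=\frac{\mathsf T(1+(1-k)/N)}{\mathsf T(1+1/N)} .$$
Since $((e^{\mathsf j\epsilon k}-1)/(\mathsf j\epsilon))^i\to k^i$ as $\epsilon\to0$, every polynomial in $k$ of degree below $K$ belongs to $\mathcal H_K$. In particular, $\mathbf W\in\mathcal H_K$.

The matrices $\mathbf W$ and $\mathbf H$ agree in row $0$. In the other rows, the numerator has magnitude at most one. The denominator is at least $\frac12e^{(K-1)/\sqrt N}\ge N^3/2$. Hence $d_K(\mathbf H)\le2/N^2\le\|\mathbf H\|_F/N$. ∎
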